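# Convergence Rates for the Fast Marching Approximation of Traffic Congestion Equilibria in a Square

Claude

*Autonomous unpublished manuscript*

**Abstract**

Benmansour, Carlier, Peyré and Santambrogio proved that their Fast Marching discretization of the continuous traffic equilibrium problem Γ-converges for the weak $L^p$ topology. We estimate the error of this scheme in terms of the mesh size $h$. The domain is a square, and the congestion function is Lipschitz in space with increments comparable to those of $i^\alpha$, where $0<\alpha<1$ and $p=1+1/\alpha$. For finitely many sources and destinations, the error on the minimal value and the $p$-th power of the $L^p$ error on the metric are $O(h^{1-\alpha})$. When $\alpha>1/3$, the same bound holds uniformly over all transport plans. In both cases the exponent is optimal. When $\alpha\le 1/3$, we obtain every exponent below $2/3$ for arbitrary plans. No regularity of the equilibrium is assumed.

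**Keywords:** traffic congestion, Wardrop equilibria, eikonal equation, Fast Marching Method, error estimates.

**AMS subject classifications:** 49M25, 65N15, 49N60.

## 1 Introduction

In a congested city, the time needed to follow a route depends on how many other travellers use it. Wardrop [18] called a traffic pattern an equilibrium when nobody can arrive earlier by changing route. Beckmann, McGuire and Winsten [3] showed that on a finite network such patterns minimize a convex function. Carlier, Jimenez and Santambrogio [7] carried this theory over to a planar domain in which all curves may be used. In their model a transport plan $\gamma$ prescribes sources and destinations. The travellers generate a traffic intensity $i$ and follow geodesics of the metric $\xi=g(x,i)$, where $g$ grows like $i^\alpha$ with $0<\alpha<1$.

Benmansour, Carlier, Peyré and Santambrogio [4] characterized the equilibrium metric $\bar\xi$ as the minimizer of a convex functional $J$ on $L^p$, $p=1+1/\alpha$. They discretized $J$ by the Fast Marching Method. Their main result [4, Theorem 5.5] is that the discrete functionals $J^h$ Γ-converge to $J$, so that the minima converge and the minimizers $\xi^h$ converge weakly. Baillon and Carlier [1] and Hatchi [12] later proved Γ-convergence for dense networks, with anisotropic limits. These theorems give no rate, and we know of no published rate for the scheme of [4].

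The closest quantitative result seems to be that of Ishida and Lavenant [13]. They discretize the dual of dynamic optimal transport, without congestion, and deduce an error $O(\sqrt h)$ from the estimates of Crandall and Lions [10]. Those estimates do not apply here, because the coefficient of the eikonal equation is the unknown, is a priori only in $L^p$, and is unbounded near point sources.

In this paper we work on the unit square, with $g$ Lipschitz in $x$ and with increments in $i$ comparable to those of $i^\alpha$. We prove that
$$|\min J^h-\min J|+\|\xi^h-\bar\xi\|_{L^p}^p\le Ch^{1-\alpha}$$
in two cases: for every $\alpha\in(0,1)$ if $\gamma$ has finite support, as in the simulations of [4], and for every $\gamma$, with a uniform constant, if $\alpha>1/3$. The exponent is optimal. For every fixed finite plan in which somebody travels, $\|\xi^h-\bar\xi\|^p_{L^p}$ is exactly of order $h^{1-\alpha}$. For arbitrary plans and $\alpha\le1/3$ we obtain every exponent below $2/3$, and we do not determine the best one. For marginals in $L^{1+\alpha}$ we obtain the exponent $2/3$ for all $\alpha\in(0,1)$.

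The proof mollifies subsolutions of the eikonal equation at a variable scale $\varepsilon(x)$. One expects a loss of order $h/\varepsilon+|\nabla\varepsilon|$. The main point is that the loss is only quadratic in this quantity, for any $L^p$ metric. The same inequality shows that $\bar\xi$ can concentrate only where the marginals of $\gamma$ do, and this tells us how to choose $\varepsilon$.

Several of the tools have precedents. Mollification of subsolutions is the basis of Krylov's error estimates [14], and mollifiers of variable radius are classical [6]. Uniform convexity of the Hamiltonian is known to improve vanishing viscosity rates [8, 9]. A smoothing scale that vanishes like a square root at the endpoints appears in the work of Baradat and Monsaingeon [2]. Deriving regularity by comparing a minimizer with its localized translates goes back at least to Brenier [5]; see also [15].

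Section 2 recalls the continuous and discrete problems. Section 3 constructs the regularization and uses it to compare them. Section 4 bounds the concentration of the equilibrium metric. The error estimates are proved in Section 5 (Theorem 5.3) and their optimality in Section 6.

## 2 The model

### 2.1 Notations and definitions

Throughout, $\Omega=(0,1)^2$, $\alpha\in(0,1)$ and
$$q=1+\alpha,\qquad p=1+\frac1\alpha,\qquad \kappa=1-\alpha,\qquad \beta=1-\frac2p=\frac\kappa q .$$
Thus $p$ and $q$ are conjugate, $\alpha p=q$ and $\kappa+q=2$. The plan $\gamma$ is a probability measure on $\overline\Omega\times\overline\Omega$, and $\mu$ is the sum of its two marginals. We write $B(x,r)$ for open discs of $\mathbb R^2$, $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $L^p_+$ for its nonnegative cone.

We assume that, for some $\Lambda\ge1$, all $x,y\in\overline\Omega$ and all $0\le i\le j$,
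$$\begin{gathered}0\le \xi_0(x):=g(x,0)\le\Lambda,\qquad |g(x,i)-g(y,i)|\le\Lambda(1+i^\alpha)|x-y|,\\ \Lambda^{-1}(j^\alpha-i^\alpha)\le g(x,j)-g(x,i)\le\Lambda(j^\alpha-i^\alpha).\end{gathered}\tag{2.1}$$
This is a quantitative strengthening of the continuity and strict monotonicity assumed in [4]. It covers $g=\xi_0(x)+a(x)i^\alpha$ with $\xi_0\ge0$ and $a>0$ Lipschitz on $\overline\Omega$. Positive constants $c,C$ depend only on $\alpha$ and $\Lambda$. Any further dependence is shown by a subscript.

Let $H(x,i)=\int_0^ig(x,t)\,dt$ and $H^*(x,\xi)=\sup_{i\ge0}(\xi i-H(x,i))$. The supremum is attained at $I(x,\xi)=\partial_\xi H^*(x,\xi)$, the unique $i\geq 0$ with $g(x,i)=\max(\xi,\xi_0(x))$. For $\xi\in L^p_+$ we set
$$V_\xi(x)=I(x,\xi(x))^{q/2}.$$
From (2.1),
$$c\xi^p-C\le H^*(x,\xi)\le C\xi^p,\qquad c(1+\xi^p)\le1+V_\xi^2\le C(1+\xi^p).\tag{2.2}$$
Since $\alpha<q/2$, we have $|t^\alpha-1|\le|t^{q/2}-1|$ for $t\ge0$, and hence
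$$j\,|i^\alpha-j^\alpha|\le j^{q/2}|i^{q/2}-j^{q/2}|\qquad(i,j\ge0).\tag{2.3}$$

**Lemma 2.1.** *For $\xi,\zeta\in L^p_+$ and $j\ge0$,*
$$H^*(x,\xi(x))+H(x,j)-j\xi(x)\ge c\,|j^{q/2}-V_\xi(x)|^2,\tag{2.4}$$
$$|\xi-\zeta|^p\le C|V_\xi-V_\zeta|^2\quad\text{if }\xi,\zeta\ge\xi_0.\tag{2.5}$$

*Proof.* With $i=I(x,\xi(x))$, the left side of (2.4) is
$$\int_i^j(g(x,t)-\xi(x))\,dt\ge\Lambda^{-1}\int_i^j(t^\alpha-i^\alpha)\,dt .$$
The quotient of the last integral by $|j^{q/2}-i^{q/2}|^2$ is a positive continuous function of $j/i$, with positive limits at $0$, $1$ and $\infty$. This gives (2.4). Inequality (2.5) follows from (2.1) and $|i^\alpha-j^\alpha|\le|i^{q/2}-j^{q/2}|^{2/p}$. □

### 2.2 Dual formulation

For $\xi\in L^p_+$, let
$$c_\xi(S,T)=\max\{u(T)-u(S):u\in W^{1,p}(\Omega),\ |\nabla u|\le\xi\text{ a.e.}\}.$$
By [4, Lemma 5.3], this is the geodesic distance used in [4, 7]. It is concave and nondecreasing in $\xi$. The continuous functional is
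$$J(\xi)=\int_\Omega H^*(x,\xi(x))\,dx-\int c_\xi\,d\gamma .$$
We shall use Morrey's inequality, valid for a disc $B$ of radius $r$ and also for $B=\Omega$, $r=1$:
$$\operatorname{osc}_Bu\le Cr^\beta\|\nabla u\|_{L^p(B)}.\tag{2.6}$$

**Lemma 2.2.** *The functional $J$ has exactly one minimizer $\bar\xi$ on $L^p_+$ satisfying $\bar\xi\ge\xi_0$. Moreover $\|\bar\xi\|_p\le C$, and*
$$J(\xi)-J(\bar\xi)\ge c\|V_\xi-V_{\bar\xi}\|_2^2\qquad\text{for all }\xi\in L^p_+.\tag{2.7}$$

*Proof.* By (2.2) and (2.6), $J(\xi)\ge c\|\xi\|_p^p-C\|\xi\|_p-C$, while $J(0)=0$. The constraint $|\nabla u|\le\xi$ passes to weak limits, so $J$ is weakly lower semicontinuous. Hence minimizers exist and have norm at most $C$. Replacing $\xi$ by $\max(\xi,\xi_0)$ does not increase $J$, so some minimizer $\bar\xi$ satisfies $\bar\xi\ge\xi_0$.

Let $\zeta=(\xi+\bar\xi)/2$. Adding (2.4) for $\xi$ and for $\bar\xi$, with $j=I(x,\zeta(x))$, gives
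$$H^*(x,\xi)+H^*(x,\bar\xi)-2H^*(x,\zeta)\ge c|V_\xi-V_{\bar\xi}|^2 .$$
The concavity of $c_\xi$ and $J(\zeta)\ge J(\bar\xi)$ now give (2.7). Uniqueness follows from (2.5). □

By [4, Theorems 3.4, 3.5 and 4.1], if some routing of $\gamma$ has traffic intensity in $L^q$, then Wardrop equilibria exist, and all of them have metric $\bar\xi$ and intensity $\bar\imath=I(\cdot,\bar\xi)$. Such a routing always exists here. Going in straight lines from $S$ to a uniformly chosen point of $\Omega$, and then to $T$, produces an intensity at most $|x-S|^{-1}+|x-T|^{-1}$, which is bounded in $L^q$.

### 2.3 The discrete functional

Let $1/h$ be an integer and divide $\Omega$ into $h^{-2}$ square cells. The nodes are the centres of the cells, and a function on the nodes is identified with a function constant on each cell. Let $\pi_h$ send a point to a nearest node, with ties broken by a fixed rule. The upwind gradient of Rouy and Tourin [16] is
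$$D_ku(y)=\frac1h\max\{0,\ u(y)-u(y-he_k),\ u(y)-u(y+he_k)\},\qquad D^hu=\sqrt{(D_1u)^2+(D_2u)^2},$$
where neighbours outside $\Omega$ are omitted. For nodes $S,T$ and a grid function $\zeta\ge0$, let
$$c^h_\zeta(S,T)=\max\{u(T)-u(S):D^hu\le\zeta\}.$$

This is the value computed by the Fast Marching Method [17]. Indeed, for $\zeta>0$ that method returns $\mathcal U\ge0$ with $\mathcal U(S)=0$ and $D^h\mathcal U=\zeta$ off $S$, and $\mathcal U$ is admissible above. If $u$ is admissible and $0<t<1$, a maximum of $tu-\mathcal U$ at $y\ne S$ would give $\zeta(y)\le tD^hu(y)<\zeta(y)$. Hence $u-u(S)\le\mathcal U$. A metric with zeros is treated as the limit of $\zeta+t$ as $t\downarrow0$.

The functional of [4, Section 5.3], with the plan rounded to the nearest nodes, is
$$J^h(\zeta)=\int_\Omega H^*(x,\zeta(x))\,dx-\int c^h_\zeta(\pi_hS,\pi_hT)\,d\gamma(S,T).$$
Let $\xi^h$ be a minimizer among nonnegative grid functions. We normalize it to be at least $\inf\xi_0$ on each cell, the infimum being taken over that cell. This does not increase $J^h$. With $i^h=I(\cdot,\xi^h)$, the error to be estimated is
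$$\mathcal E_h=|\min J^h-\min J|+\|\xi^h-\bar\xi\|_p^p+\|(i^h)^{q/2}-\bar\imath^{\,q/2}\|_2^2 .$$

## 3 Regularization of metrics

### 3.1 Mollification at a variable scale

The map $\Pi(x)=(\operatorname{dist}(x_1,2\mathbb Z),\operatorname{dist}(x_2,2\mathbb Z))$ is 1-Lipschitz and folds the plane onto $\overline\Omega$. We extend all functions of $x$ to $\mathbb R^2$ by composing with $\Pi$. The measure $\mu$ is not extended. The extension preserves (2.1) and the inequality $|\nabla u|\le\xi$. It also preserves $D^hu\le\xi$, since a node and its mirror image carry the same value.

For $\varphi\ge0$, $x\in\overline\Omega$ and $r\le1/2$,
$$\int_{B(x,r)}\varphi\le4\int_{B(x,r)\cap\Omega}\varphi .\tag{3.1}$$
Suppose that $k(x,y)$ is nonnegative or integrable, and is unchanged when $x$ and $y$ are reflected in the same line $\{x_l=n\}$, $n\in\mathbb Z$. Summing over the reflected copies of $\Omega$ gives
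$$\int_\Omega\int_{\mathbb R^2}k(x,y)\,dy\,dx=\int_\Omega\int_{\mathbb R^2}k(y,x)\,dy\,dx.\tag{3.2}$$

**Definition 3.1.** *A scale is a pair $(\varepsilon,\delta)$ of functions on $\overline\Omega$, with $\varepsilon\ge0$ Lipschitz and $\delta>0$ continuous, such that*
$$\varepsilon\le\delta\le\tfrac1{100},\qquad|\nabla\varepsilon|\le\delta,\qquad\delta(y)\le2\delta(x)\ \text{ whenever }|y-x|\le3\varepsilon(x).$$
*It is adapted to $h$ if $h\le\delta\varepsilon$ everywhere.*

Fix a scale. No constant below depends on it. Put $U=\Omega\cap\{\varepsilon>0\}$ and $B_x=B(x,2\varepsilon(x))$. When written without an argument, $\varepsilon$ and $\delta$ are evaluated at $x$. For $y\in B_x$ we have
$$|\varepsilon(y)-\varepsilon|\le4\delta\varepsilon,\qquad \delta/2\le\delta(y)\le2\delta .$$
Hence, by (3.2), the local average $\langle\varphi\rangle(x)=\varepsilon^{-2}\int_{B_x}\varphi$ satisfies
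$$\int_U\delta^k\langle\varphi\rangle\le C\int_U\delta^k\varphi\qquad(\varphi\ge0,\ k=0,2).\tag{3.3}$$

Let $\rho(z)=\frac3\pi(1-|z|^2)_+^2$, a probability density whose square root is Lipschitz. Set $\rho^t(z)=t^{-2}\rho(z/t)$ and, when $\varepsilon(x)>0$,
$$\rho_x(y)=\rho^{\varepsilon}(y-x),\qquad\hat\rho_x=\rho_x+\frac{\delta^2}{\varepsilon^2}\mathbf 1_{B_x},\qquad\omega_x=\frac\delta\varepsilon\sqrt{\hat\rho_x}\le\frac\delta\varepsilon\sqrt{\rho_x}+\frac{\delta^2}{\varepsilon^2}\mathbf 1_{B_x}.$$
We put $\rho_x=0$ when $\varepsilon(x)=0$. Note that $\hat\rho_x-\rho_x\le\omega_x$, and that $\omega_x^2/\hat\rho_x=\delta^2/\varepsilon^2$ on $B_x$.

If $|t-\varepsilon|\le4\delta\varepsilon$ and $|z-(y-x)|\le6\delta\varepsilon$, then $|\sqrt{\rho^t(z)}-\sqrt{\rho_x(y)}|\le C\delta\varepsilon^{-1}\mathbf 1_{B_x}(y)$. Consequently
$$|\rho^t(z)-\rho_x(y)|+\delta\rho^t(z)\le C\omega_x(y).\tag{3.4}$$

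For a continuous function $u$, define
$$u^\sharp(x)=\int u(x+\varepsilon(x)z)\rho(z)\,dz .$$
For $\xi\in L^p_+$ and $\varepsilon(x)>0$, let $m(x)=\int\xi\rho_x$ and $\sigma(x)=(\int|\xi-m(x)|^2\rho_x)^{1/2}$ be the local mean and standard deviation. The regularized metric is
$$M\xi=m+K\delta\sigma+K\delta^2\langle\xi\rangle\ \text{ on }\{\varepsilon>0\},\qquad M\xi=\xi\ \text{ elsewhere}.$$
Here $K$ is an absolute constant, fixed in Lemma 3.3. Since $p>2$, we have $(M\xi)^p\le C\langle\xi^p\rangle$ on $U$. Thus $\|M\xi\|_p\le C\|\xi\|_p$.

### 3.2 On subsolutions

The derivatives of $u^\sharp$ are integrals of $\nabla u$ against vector kernels close to a multiple of $\rho_x$. The next lemma bounds such integrals.

**Lemma 3.2.** *Let $\varepsilon(x)>0$, let $a$ be a unit vector, and let $A:\mathbb R^2\to\mathbb R^2$ satisfy*
$$|A-a\rho_x|\le C_0\omega_x,\qquad a\cdot\int A\le1+C_0\delta^2 .$$
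*If $K$ is large enough in terms of $C_0$, then $\int\xi|A|\le M\xi(x)$ for all $\xi\in L^p_+$.*

*Proof.* The field $A$ vanishes outside $B_x$. On $B_x$,
$$|A|\le\frac{|A|^2+\hat\rho_x^2}{2\hat\rho_x}=a\cdot A+\frac{|A-a\hat\rho_x|^2}{2\hat\rho_x}\le a\cdot A+(C_0+1)^2\frac{\delta^2}{\varepsilon^2}.$$
Writing $m=m(x)$ and using $\int(\xi-m)\rho_x=0$, we also have
$$\int\xi\,a\cdot A=m\,a\cdot\int A+\int(\xi-m)(a\cdot A-\rho_x)\le m+C_0\delta^2m+C_0\int|\xi-m|\,\omega_x .$$
Now $m\le\langle\xi\rangle$, and the Cauchy–Schwarz inequality bounds the last integral by $C\delta\sigma+C\delta^2\langle\xi\rangle$. □

**Lemma 3.3.** *For a suitable absolute constant $K$, the following hold for every $\xi\in L^p_+$.*

*(a) If $u\in W^{1,p}(\Omega)$ and $|\nabla u|\le\xi$, then $u^\sharp\in W^{1,p}(\Omega)$ and $|\nabla u^\sharp|\le M\xi$.*

*(b) If in addition the scale is adapted to $h$, then $D^hu^\sharp(y)\le M\xi(x)$ for every node $y$ and every $x$ in its cell.*

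*(c) Suppose that the scale is adapted to $h$ and that $u$ is a grid function with $D^hu\le\xi$ a.e. Then its piecewise bilinear interpolant $v$ satisfies $|\nabla v^\sharp|\le M\xi$.*

*Proof.* (a) The maps $x\mapsto x+\varepsilon(x)z$, $|z|\le1$, are uniformly bi-Lipschitz, so $u^\sharp\in W^{1,p}(\Omega)$. Outside $U$ we have $u^\sharp=u$, and the two gradients agree a.e. there. On $U$,
$$\partial_ku^\sharp(x)=\int\nabla u(y)\cdot A_k(x,y)\,dy,\qquad A_k(x,y)=\Big(e_k+\partial_k\varepsilon(x)\frac{y-x}{\varepsilon(x)}\Big)\rho_x(y).\tag{3.5}$$
Since $\rho$ is even, $\int A_k(x,y)\,dy=e_k$. By (3.4),
$$|A_k(x',y')-e_k\rho_x(y)|\le C\omega_x(y)\qquad\text{if }|x'-x|,\ |y'-y|\le3\delta\varepsilon.\tag{3.6}$$
For any unit vector $a$, Lemma 3.2 applies to $A=\sum_ka_kA_k(x,\cdot)$ and gives $a\cdot\nabla u^\sharp(x)\le M\xi(x)$.

(b) The function $(x,t)\mapsto\int u(x+tz)\rho(z)\,dz$ is $C^1$ for $t>0$. So (3.5) holds a.e. on every line parallel to $e_k$. We have $D_ku^\sharp(y)\le|d_k|$, where $d_k$ is the mean of $\partial_ku^\sharp$ over one of the two edges $[y,y\pm he_k]$. Let $\bar A_k$ be the mean of $A_k(x',\cdot)$ for $x'$ on that edge. Choose a unit vector $a$ with $a\cdot d=|d|$, and put $A=\sum_ka_k\bar A_k$. Then $|d|=\int\nabla u\cdot A$ and $\int A=a$. Since $|x'-x|\le2h\le2\delta\varepsilon$, we conclude by (3.6) and Lemma 3.2.

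(c) For $l=1,2$, summing over the nodes of the extended lattice,
$$\partial_lv=\sum_y\frac{u(y)-u(y-he_l)}h\,\chi_{y,l}.$$
Here $\chi_{y,l}$ is the indicator of $(y_l-h,y_l)$ in the $l$-th variable, times the hat function centred at $y$ in the other variable. For fixed $l$ these functions form a partition of unity, and each has integral $h^2$.

Fix $x$ at which (3.5) holds for $v$, and a unit vector $a$. Let $A=(A^1,A^2)=\sum_ka_kA_k(x,\cdot)$, and define grid functions on the extended lattice by
$$b_l(y)=h^{-2}\int A^l\chi_{y,l},\qquad b_l'(y)=b_l(y+he_l),\qquad\tilde A^l=(b_l)_++(b'_l)_- .$$
Then
$$a\cdot\nabla v^\sharp(x)=h\sum_{l,y}\big(u(y)-u(y-he_l)\big)b_l(y)\le h^2\sum_{l,y}D_lu(y)\tilde A^l(y)\le\int\xi|\tilde A| .$$
In the first inequality, a term with $b_l(y)\ge0$ is bounded using $D_lu(y)$, and a term with $b_l(y)<0$ is bounded using $D_lu(y-he_l)$.

It remains to check that $\tilde A$ satisfies the hypotheses of Lemma 3.2 with the unit vector $(|a_1|,|a_2|)$. Let $b$ denote $b_l$ or $b'_l$. Then $\int b=a_l$, and $|b-a_l\rho_x|\le C\omega_x$ by (3.6). Hence $\big|\tilde A^l-|a_l|\rho_x\big|\le C\omega_x$. Moreover $b$ vanishes outside $B_x$, and on $B_x$
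$$(a_lb)_-\le\frac{(b-a_l\hat\rho_x)^2}{2\hat\rho_x}\le C\frac{\delta^2}{\varepsilon^2}.$$
Finally, $|a_l|\tilde A^l=a_lb+(a_lb_l)_-+(a_lb'_l)_-$, with $b=b_l$ if $a_l\ge0$ and $b=b'_l$ otherwise. Therefore $\sum_l|a_l|\int\tilde A^l\le1+C\delta^2$. □

### 3.3 On the congestion term

The metric $M\xi$ contains the first order term $K\delta\sigma$. We now show that its cost is absorbed by the gain that averaging produces in the convex function $H^*$. That gain also absorbs the variations of $\varepsilon$ and of $g(\cdot,i)$. Write
$$\mathcal O(f)=\int_U\int|f(y)-f(x)|^2\rho_x(y)\,dy\,dx .$$

**Lemma 3.4.** *If $\xi\in L^p_+$ and $\xi\ge\xi_0$, then*
$$\int_\Omega H^*(x,M\xi)+c\|V_{M\xi}-V_\xi\|_2^2+c\,\mathcal O(V_\xi)\le\int_\Omega H^*(x,\xi)+C\int_U\delta^2(1+\xi^p).$$

*Proof.* Put $i=I(\cdot,\xi)$, $j=I(\cdot,M\xi)$, $f=i^{q/2}$, $\tilde f=j^{q/2}$, $F=H^*(\cdot,\xi)$ and $\Xi=1+\xi^p$. Set
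$$G(x)=\int|f(y)-\tilde f(x)|^2\rho_x(y)\,dy,\qquad\mathcal G=\int_UG,\qquad\mathcal A=\int_U\delta^2\,\Xi .$$
By (2.2), $1+\tilde f^2\le C\langle\Xi\rangle$ on $U$. In particular $\mathcal G$ is finite.

*Step 1: the gain.* Let $x\in U$ and $y,z\in B(x,\varepsilon/4)$. The numbers $\rho_x(z)$, $\rho_y(z)$ and $\rho_y(x)$ are all at least $c\varepsilon^{-2}$, and
$$|\tilde f(x)-f(x)|\le|\tilde f(x)-f(z)|+|f(z)-\tilde f(y)|+|\tilde f(y)-f(x)| .$$
Squaring and averaging in $y$ and $z$, we get
$$|\tilde f(x)-f(x)|^2\le CG(x)+C\langle G\rangle(x)+C\int|\tilde f(y)-f(x)|^2\rho_y(x)\,dy .$$
By (3.2) and (3.3), $\|\tilde f-f\|_2^2\le C\mathcal G$. The triangle inequality and (3.3) then give
$$\|\tilde f-f\|_2^2+\mathcal O(f)+\mathcal O(\tilde f)\le C\mathcal G.\tag{3.7}$$

*Step 2: a pointwise bound.* Fix $x\in U$ and write $j=j(x)$. Since $\xi(y)=g(y,i(y))$, inequalities (2.1) and (2.3) give, for $y\in B_x$,
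$$j\,|\xi(y)-g(x,j)|\le\Lambda\tilde f(x)|f(y)-\tilde f(x)|+C\varepsilon(1+\tilde f(x)^2).$$
The mean minimizes the quadratic deviation, so $j\sigma\le C\sqrt{\langle\Xi\rangle G}+C\delta\langle\Xi\rangle$. Young's inequality gives $j\langle\xi\rangle\le C\langle\Xi\rangle$. Applying (2.4) at each point $y$ gives
$$jm\le\int\big(F(y)+H(y,j)\big)\rho_x(y)\,dy-cG .$$
Insert these three bounds in $H^*(x,M\xi)=jM\xi-H(x,j)$, and absorb the term $\delta\sqrt{\langle\Xi\rangle G}$. The result is
$$H^*(x,M\xi(x))+cG(x)\le F(x)+\int\Phi(x,y)\rho_x(y)\,dy+C\delta^2\langle\Xi\rangle(x),\tag{3.8}$$
where
$$\Phi(x,y)=F(y)-F(x)+H(y,j(x))-H(x,j(x)).$$

*Step 3: symmetrization.* Let $\mathcal I=\int_U\int\Phi(x,y)\rho_x(y)\,dy\,dx$. If $\rho_y(x)\ne0$ then $y\in B_x$. So (3.2) gives
$$2\mathcal I=\int_U\int_{B_x}\Big[\big(\Phi(x,y)+\Phi(y,x)\big)\rho_x(y)+\Phi(y,x)\big(\rho_y(x)-\rho_x(y)\big)\Big]dy\,dx.\tag{3.9}$$
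For $y\in B_x$ put
$$\Sigma=1+f(x)+f(y)+\tilde f(x)+\tilde f(y),\qquad\Delta=|f(x)-f(y)|+|\tilde f(x)-\tilde f(y)|\le\Sigma .$$
Under the substitution $v=t^{q/2}$ we have $(1+t^\alpha)\,dt\le C(1+v)\,dv$. Hence
$$|\Phi(x,y)+\Phi(y,x)|=\Big|\int_{j(y)}^{j(x)}\big(g(y,t)-g(x,t)\big)dt\Big|\le C\varepsilon\Sigma\Delta .$$

Next, $F(x)=P(x,i(x))$ with $P(x,t)=tg(x,t)-H(x,t)$. Both $P$ and $H$ are Lipschitz in $x$ with constant $C(1+t^q)$. For $t\le t'$,
$$0\le P(x,t')-P(x,t)\le t'\big(g(x,t')-g(x,t)\big).$$
With (2.1) and (2.3), this yields $|\Phi(y,x)|\le C\Sigma\Delta+C\varepsilon\Sigma^2$. Also $|\rho_y(x)-\rho_x(y)|\le C\omega_x(y)$, by (3.4).

Since $\varepsilon\le\delta$ and $\rho_x\le\varepsilon^{-2}$, the integrand in (3.9) is therefore at most
$$C\frac\delta\varepsilon\Sigma\Delta\sqrt{\rho_x}+C\frac{\delta^2}{\varepsilon^2}\Sigma^2 .$$
By (3.3), $\int_U\int_{B_x}\delta^2\varepsilon^{-2}\Sigma^2\le C\mathcal A$. By (3.7), $\int_U\int\Delta^2\rho_x\le C\mathcal G$. Thus $\mathcal I\le C\sqrt{\mathcal A\mathcal G}+C\mathcal A$.

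Integrate (3.8) over $U$ and absorb $\sqrt{\mathcal A\mathcal G}$. We get $\int_UH^*(x,M\xi)+c\mathcal G\le\int_UF+C\mathcal A$, and (3.7) concludes the proof. □

### 3.4 Comparison of the functionals

The total cost of the regularization is measured by
$$\mathcal R(\xi)=\int_U\delta^2(1+\xi^p)\,dx+\int\varepsilon(x)^\beta\|\xi\|_{L^p(B_x)}\,d\mu(x).$$

**Proposition 3.5.** *Let $\xi\in L^p_+$ with $\xi\ge\xi_0$. Then*
$$J(M\xi)+c\,\mathcal O(V_\xi)\le J(\xi)+C\mathcal R(\xi).\tag{3.10}$$
*If the scale is adapted to $h$, then*
$$\min J^h\le J(\xi)+C\mathcal R(\xi).\tag{3.11}$$
*If moreover $\xi=\max(\zeta,\xi_0)$ for a grid function $\zeta\ge0$, then*
$$J(M\xi)+c\|V_{M\xi}-V_\xi\|_2^2\le J^h(\zeta)+C\mathcal R(\xi).\tag{3.12}$$

*Proof.* Put $o(x)=\varepsilon^\beta\|\xi\|_{L^p(B_x)}$. Let $u$ be optimal for $c_\xi(S,T)$. By (2.6), $|u^\sharp(x)-u(x)|\le Co(x)$. Lemma 3.3(a) then gives
$$c_{M\xi}(S,T)\ge c_\xi(S,T)-Co(S)-Co(T).$$
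Integrating against $\gamma$ and using Lemma 3.4, we obtain (3.10).

For (3.11), let $\zeta$ be equal on each cell to the infimum of $M\xi$ over that cell. Then $H^*(x,\zeta)\le H^*(x,M\xi)$, and $D^hu^\sharp\le\zeta$ by Lemma 3.3(b). Since $u^\sharp(\pi_hx)$ is an average of values of $u$ in $B_x$,
$$c^h_\zeta(\pi_hS,\pi_hT)\ge c_\xi(S,T)-Co(S)-Co(T).$$
We conclude as before.

For (3.12), let $u$ be optimal for $c^h_\zeta(\pi_hS,\pi_hT)$ and let $v$ be its bilinear interpolant. The slope of $u$ along an edge is at most the value of $D^hu$ at the higher endpoint. Hence $\|\nabla v\|_{L^p(B(x,\varepsilon))}\le C\|\xi\|_{L^p(B_x)}$, and (2.6) gives $|v^\sharp(x)-u(\pi_hx)|\le Co(x)$. By Lemma 3.3(c),
$$c_{M\xi}(S,T)\ge c^h_\zeta(\pi_hS,\pi_hT)-Co(S)-Co(T).$$
Since $H^*(x,\xi)=H^*(x,\zeta)$, Lemma 3.4 gives (3.12). □

## 4 Concentration of the equilibrium metric

To make $\mathcal R(\bar\xi)$ small, we need to know where $\bar\xi$ can be large. For $x\in\overline\Omega$ and $s\in(0,1)$, define
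$$\bar\Xi=1+\bar\xi^{\,p},\qquad E(x,r)=\int_{B(x,r)\cap\Omega}\bar\Xi,\qquad\Psi_s(x,r)=\sup_{\lambda\ge1}\lambda^{-s}\mu(B(x,\lambda r)).$$
The function $\Psi_s$ is nondecreasing in $r$ and at most $2$. It satisfies $\Psi_s(x,\lambda r)\le\lambda\Psi_s(x,r)$ for $\lambda\ge1$. Since $\mu(B(x,2))=2$, we also have $\Psi_s(x,r)\ge r^s$ for $r\le1$.

**Proposition 4.1.** *For every plan $\gamma$, every $s\in(0,1)$, $x_0\in\overline\Omega$ and $0<r\le1$,*
$$E(x_0,r)\le C_s\,r^\kappa\,\Psi_s(x_0,r)^q .$$
*In particular, $E(x_0,r)\le Cr^\kappa$.*

*Proof.* Write $E(r)=E(x_0,r)$, $\Omega_r=B(x_0,r)\cap\Omega$ and $f=V_{\bar\xi}$. Let $f_r$ be the mean of $f$ on $\Omega_r$. Fix $R\le1$ and put
$$b=R^\beta\mu(B(x_0,R))E(R)^{1/p}.$$
For $0<t\le R/200$, consider the scale
$$\varepsilon(x)=t\min\{1,\ 2(1-|x-x_0|/R)_+\},\qquad\delta=2t/R .$$
Here $U=\Omega_R$, and $B_x\cap\Omega\subset U$ for all $x$. The minimality of $\bar\xi$, together with (3.10) and (3.1), gives
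$$\mathcal O(f)\le C(t/R)^2E(R)+Cb .$$
For $x,y\in\Omega_{t/4}$ we have $\rho_x(y)\ge ct^{-2}$. Taking $t=4r$, we obtain
$$\|f-f_r\|_{L^2(\Omega_r)}\le C\frac rR\sqrt{E(R)}+C\sqrt b\tag{4.1}$$
for $r\le R/800$. For $R/800\le r\le R$, (4.1) follows directly from (2.2).

If $r\le r'\le\min(2r,R)$, then (4.1) at radius $r'$ gives $|f_r-f_{r'}|\le C\sqrt{E(R)}/R+C\sqrt b/r$. We sum this over dyadic radii and use $f_R\le C\sqrt{E(R)}/R$, to find
$$f_r\le C\log(2R/r)\sqrt{E(R)}/R+C\sqrt b/r .$$
Together with (4.1), (2.2) and $E(R)\ge cR^2$, this yields
$$E(r)\le C(r/R)^2\log^2(2R/r)\,E(R)+Cb\qquad(r\le R).\tag{4.2}$$

We finish with Campanato's iteration (see [11]). Let $\tau=\kappa+qs<2$. Choose $\lambda\in(0,1)$ such that $C\lambda^2\log^2(2/\lambda)\le\lambda^\tau/4$, with the constant of (4.2). Young's inequality applied to $b$ gives
$$E(\lambda R)\le\tfrac12\lambda^\tau E(R)+C_sR^\kappa\mu(B(x_0,R))^q .$$
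Thus $E_k=\lambda^{-k\tau}E(\lambda^k)$ satisfies
$$E_0\le C,\qquad E_{k+1}\le\tfrac12E_k+C_s\big(\lambda^{-ks}\mu(B(x_0,\lambda^k))\big)^q .$$
Let $\lambda^{n+1}<r\le\lambda^n$ and $\psi=r^{-s}\Psi_s(x_0,r)\ge1$. For $k\le n$ we have $\lambda^{-ks}\mu(B(x_0,\lambda^k))\le\psi$. Hence $E_n\le C_s\psi^q$, and $E(r)\le C_sr^\tau\psi^q$, which is the claim. □

**Corollary 4.2.** *If a measurable set $Z\subset\Omega$ is covered by $N$ discs of radius $r\le1$, then for every $s\in(0,1)$*
$$\int_Z\bar\Xi\le C_s\,r^\kappa N^{1-qs/2}.$$

*Proof.* Let $\{x_j\}$ be a maximal $r$-separated subset of $Z$. It has at most $CN$ points, and the discs $B(x_j,r)$ cover $Z$. Any point of the plane lies in at most $C\min(N,4^k)$ of the discs $B(x_j,2^kr)$. Since $\mu$ has mass $2$ and $q>1$,
$$\sum_j\Psi_s(x_j,r)^q\le C\sum_{k\ge1}2^{-kqs}\sum_j\mu(B(x_j,2^kr))\le C\sum_{k\ge1}2^{-kqs}\min(N,4^k)\le C_sN^{1-qs/2}.$$
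Now apply Proposition 4.1 at each $x_j$. □

## 5 Error estimates

### 5.1 A general bound

Inequality (3.12) involves the discrete minimizer, for which we have proved no concentration estimate. The next lemma removes this dependence by an absorption argument.

**Lemma 5.1.** *There is $L\ge10^4$, depending only on $\alpha$ and $\Lambda$, with the following property. Let $\ell:\overline\Omega\to[Lh,1]$ be 1-Lipschitz, and set*
$$\varepsilon=\sqrt{h\ell},\qquad\delta=\sqrt{h/\ell},\qquad W=\int\varepsilon(x)^\kappa\mu(B(x,5\varepsilon(x)))^\alpha\,d\mu(x).$$
*Then, for every $s\in(0,1)$,*
$$\mathcal E_h\le C\int_\Omega\frac h\ell\,\bar\Xi+C(W+W^{1/q}),\tag{5.1}$$
$$\mathcal E_h\le C\int_\Omega\frac h\ell\,\bar\Xi+C_s\int\varepsilon(x)^\kappa\Psi_s(x,\varepsilon(x))^\alpha\,d\mu(x).\tag{5.2}$$

*Proof.* We have $\delta\varepsilon=h$, $\varepsilon=\delta\ell\le\delta\le L^{-1/2}$ and $|\nabla\varepsilon|\le\delta/2$. Also $\ell(y)\ge0.97\,\ell(x)$ when $|y-x|\le3\varepsilon(x)$. So $(\varepsilon,\delta)$ is a scale adapted to $h$, for any $L\ge10^4$.

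We first show that, for $\varphi\in L^p(\Omega)$,
$$\int\varepsilon^\beta\|\varphi\|_{L^p(B_x)}\,d\mu(x)\le CW^{1/q}\|\varphi\|_p.\tag{5.3}$$
Let $n(x)=\mu(B(x,5\varepsilon(x)))$, which is positive $\mu$-a.e. By Hölder's inequality and (3.1), the left side is at most
$$CW^{1/q}\Big(\int_\Omega|\varphi(y)|^p\int_{Y_y}\frac{d\mu(x)}{n(x)}\,dy\Big)^{1/p},\qquad Y_y=\{x\in\overline\Omega:y\in B_x\}.$$
If $x,x'\in Y_y$, then $|x-x'|<4\varepsilon(x)+|x-x'|/50$, so $|x-x'|<5\varepsilon(x)$. Hence $n\ge\mu(Y_y)$ on $Y_y$. The inner integral is at most $1$, and (5.3) follows.

Now put $\xi=\max(\xi^h,\xi_0)$, $X=\|V_\xi-V_{\bar\xi}\|_2^2$ and $d=\min J^h-\min J$. Inequality (3.11) gives $d\le C\mathcal R(\bar\xi)$. Inequality (3.12), combined with (2.7) for $M\xi$, gives $cX\le d+C\mathcal R(\xi)$. By (2.5), $\|\xi-\bar\xi\|_p^p\le CX$. Using $\delta^2\le1/L$ and (5.3) with $\varphi=\xi-\bar\xi$, we deduce
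$$|d|+X\le C\mathcal R(\bar\xi)+C\mathcal R(\xi)\le C\mathcal R(\bar\xi)+\frac CLX+CW^{1/q}X^{1/p}.$$
These constants do not depend on $L$. Fix $L$ so that $C/L\le1/2$. Young's inequality then gives $|d|+X\le C\mathcal R(\bar\xi)+CW$.

We have $V_\xi=(i^h)^{q/2}$, and $0\le\xi-\xi^h\le Ch$ by the normalization of $\xi^h$. Since $\mathcal R(\bar\xi)\ge h$, it follows that
$$\mathcal E_h\le C\mathcal R(\bar\xi)+CW .$$
Estimate (5.1) now follows from (5.3) with $\varphi=\bar\xi$. For (5.2), Proposition 4.1 and (3.1) give $\varepsilon^\beta\|\bar\xi\|_{L^p(B_x)}\le C_s\varepsilon^\kappa\Psi_s(x,\varepsilon)^\alpha$, and we also have $n(x)\le5\Psi_s(x,\varepsilon)$. □

### 5.2 Choice of the scale

From now on $h\le h_0:=L^{-3/2}$. Let $\mathcal D=\{2^kLh:k\ge0\}\cap(0,1]$. Given sets $Z_r\subset\overline\Omega$, nondecreasing in $r\in\mathcal D$, define
$$\ell(x)=\min\Big\{1,\ \min_{r\in\mathcal D}\big(r+\operatorname{dist}(x,Z_r)\big)\Big\},\qquad Z'_r=\{x\in\Omega:\operatorname{dist}(x,Z_r)<2r\},\tag{5.4}$$
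with $\operatorname{dist}(x,\emptyset)=\infty$. This $\ell$ is admissible in Lemma 5.1.

Suppose that $\ell(x)<1$ and $r\le\ell(x)<2r$ with $r\in\mathcal D$. The inner minimum is then attained at some $r'\le r$, so $\operatorname{dist}(x,Z_r)<2r$. Therefore
$$\int_\Omega\frac h\ell\,\bar\Xi\le Ch+\sum_{r\in\mathcal D}\frac hr\int_{Z'_r}\bar\Xi.\tag{5.5}$$
For a general plan, we take for $Z_r$ the set where mollifying at radius $\sqrt{hr}$ would cost too much.

**Lemma 5.2.** *Let $0<\theta\le\kappa$ and $\theta<2/3$. There is $s\in(0,1)$, depending only on $\alpha$ and $\theta$, such that for every $\gamma$ and every $h\le h_0$, some admissible $\ell$ makes the right side of (5.2) at most $C_\theta h^\theta$.*

*Proof.* Put
$$\eta=h^\theta,\qquad\nu=\min\Big\{\frac12,\ \frac\kappa\alpha\Big(\frac1\theta-\frac32\Big)\Big\}>0,\qquad s=1-\frac\nu2 .$$
Then
$$(1-\nu)(2-s)\le s.\tag{5.6}$$
For $r\in\mathcal D$, write $t=\sqrt{hr}$ and $w=h/r$. Define $\ell$ by (5.4) with
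$$Z_r=\{x\in\overline\Omega:t^\kappa\Psi_s(x,t)^\alpha>\eta\}.$$

We begin with the second term of (5.2). If $\ell(x)=Lh$, its integrand is at most $Ch^\kappa\le C\eta$. Otherwise choose $r\in\mathcal D$ with $r<\ell(x)\le2r$. Then $x\notin Z_r$ and $\varepsilon(x)\le\sqrt2\,t$, so the integrand is at most $2\eta$.

It remains to bound the sum in (5.5). The terms with $w\le\eta$ contribute at most $C\eta$. Fix $r$ with $w>\eta$, and set $b=(t^\kappa/\eta)^{1/\alpha}$. Since $t=hw^{-1/2}$ and $\theta\le\kappa$,
$$b^\alpha=\eta^{\kappa/\theta-1}w^{-\kappa/2}\le w^{\kappa/\theta-1-\kappa/2}=w^{\kappa(1/\theta-3/2)-\alpha}.$$
Hence $b\le w^{\nu-1}$, and (5.6) gives
$$b^{2-s}\le w^{-s}.\tag{5.7}$$

For each $x\in Z_r$ there is $\lambda\ge1$ with $\mu(B(x,\lambda t))>\lambda^s/b$. The radii of these discs are bounded. By Vitali's covering lemma, there are disjoint such discs $B(x_j,\lambda_jt)$ whose fivefold enlargements cover $Z_r$. Disjointness gives $\sum_j\lambda_j^s\le2b$. Since $t^2/r^2=w$, the set $Z'_r$ is covered by $N$ discs of radius $r$, where
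$$N\le C\sum_j(1+w\lambda_j^2)\le C(b+wb^{2/s})\le Cb .$$
The last inequality is (5.7).

We have $r^\kappa=t^\kappa w^{-\kappa/2}=\eta\, b^\alpha w^{-\kappa/2}$. Corollary 4.2 and (5.7) thus yield
$$w\int_{Z'_r}\bar\Xi\le C_\theta\,\eta\,w^{1-\kappa/2}\,b^{\alpha+1-qs/2}=C_\theta\,\eta\,(wb^{2-s})^{q/2}\le C_\theta\,\eta\,w^{(1-s)q/2}.$$
The values of $w$ form a geometric sequence in $(0,1]$, so these terms sum to at most $C_\theta\eta$. □

### 5.3 Rates of convergence

We can now prove the main result.

**Theorem 5.3.** *Let $\Omega=(0,1)^2$, let $g$ satisfy (2.1) with $0<\alpha<1$, and let $h\le h_0$. The following estimates hold, with $h_0$ and all constants independent of $\gamma$.*

*(i) If there are at most $n$ sources and destinations in all, then*
$$\mathcal E_h\le C\sqrt n\,h^{1-\alpha}.$$

*(ii) For every transport plan $\gamma$,*
$$\mathcal E_h\le Ch^{1-\alpha}\quad\text{if }\alpha>\tfrac13,\qquad\mathcal E_h\le C_\theta h^\theta\ \text{ for every }\theta\in(0,\tfrac23)\quad\text{if }\alpha\le\tfrac13 .$$

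*(iii) If the marginals of $\gamma$ have densities in $L^q$, then*
$$\mathcal E_h\le C\|\mu\|_q^q\,h^{2/3}.$$

*Proof.* (i) Take $Z_r=\operatorname{supp}\mu$ for all $r$ in (5.4), and $s=1/q$. On the support of $\mu$ we have $\varepsilon=\sqrt L\,h$, so the second term of (5.2) is at most $Ch^\kappa$. Each $Z'_r$ is covered by $Cn$ discs of radius $r$. By (5.5) and Corollary 4.2, the first term is at most
$$Ch+C\sqrt n\,h\sum_{r\in\mathcal D}r^{-\alpha}\le C\sqrt n\,h^{1-\alpha}.$$

(ii) Apply Lemmas 5.1 and 5.2. When $\alpha>1/3$, the choice $\theta=\kappa$ is allowed.

(iii) Take $\ell=h^{1/3}$, so that $\varepsilon=h/\ell=h^{2/3}$. By the inequalities of Hölder and Young,
$$W\le\varepsilon^\kappa\|\mu\|_q\,\|\mu*\mathbf 1_{B(0,5\varepsilon)}\|_q^\alpha\le C\varepsilon^{\kappa+2\alpha}\|\mu\|_q^q=C\varepsilon^q\|\mu\|_q^q .$$
Since $\|\mu\|_q\ge2$, the result follows from (5.1). □

**Remark 5.4.** The theorem also holds when the first term of $J^h$ is replaced by the nodal sum $h^2\sum_yH^*(y,\zeta(y))$, as in [4, (5.3)]. Indeed, (2.1) gives $|H^*(x,\xi)-H^*(y,\xi)|\le C|x-y|(1+\xi^p)$. The two functionals thus differ by at most $Ch(1+\|\zeta\|_p^p)$. An adapted scale satisfies $h\le\delta^2$, so (3.11) and (3.12) remain valid.

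## 6 Optimality of the exponent

Near a point source, a fixed amount of traffic crosses every small circle. This forces a singularity that a piecewise constant metric cannot resolve.

**Theorem 6.1.** *Let $\Omega$ and $g$ be as in Theorem 5.3.*

*(i) If $\gamma$ has an atom $(S,T)$ with $S\ne T$, there is $c_\gamma>0$ such that, for all small $h$ and every grid function $\zeta$,*
$$\|\zeta-\bar\xi\|_p^p\ge c_\gamma h^{1-\alpha}.$$

*(ii) For every $h$ there is a plan, with one source and one destination, for which*
$$\min J^h-\min J\ge ch^{1-\alpha}.$$

*Proof.* (i) Let $\gamma_0$ be the mass of the atom. Let $\Omega_r=B(S,r)\cap\Omega$, with $r\le|S-T|$. Adding $t\min(|x-S|,r)$ to a subsolution shows that, for $t>0$,
$$c_{\bar\xi+t\mathbf 1_{\Omega_r}}(S,T)\ge c_{\bar\xi}(S,T)+tr .$$
The other distances do not decrease. Dividing $J(\bar\xi+t\mathbf 1_{\Omega_r})-J(\bar\xi)\ge0$ by $t$ and letting $t\downarrow0$, we find $\int_{\Omega_r}\bar\imath\ge\gamma_0r$. Since $\bar\xi\ge\bar\imath^{\,\alpha}/\Lambda$, Hölder's inequality gives
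$$\|\bar\xi\|_{L^p(\Omega_r)}\ge c\gamma_0^\alpha r^{\kappa/p}.$$

Take $r=\lambda h$ with $\lambda\le1$. Every cell meeting $\Omega_r$ lies in $B(S,3h)$, so
$$\|\zeta\|_{L^p(\Omega_r)}\le C\lambda^{2/p}\|\zeta\|_{L^p(\Omega_{3h})}.$$
By Proposition 4.1, $\|\bar\xi\|_{L^p(\Omega_{3h})}\le Ch^{\kappa/p}$. The triangle inequality then yields
$$c\gamma_0^\alpha\lambda^{\kappa/p}h^{\kappa/p}\le C\|\zeta-\bar\xi\|_p+C\lambda^{2/p}h^{\kappa/p}.$$
As $\kappa<2$, it suffices to choose $\lambda$ small in terms of $\gamma_0$.

(ii) Let $S$ be a node, $|T-S|=h/4$, and $\gamma$ the Dirac mass at $(S,T)$. Then $\pi_hT=S$, so $\min J^h=0$. For $\xi=\lambda h^{-\alpha}\mathbf 1_{B(S,h/4)}$, (2.2) gives $J(\xi)\le(C\lambda^p-\lambda/4)h^{1-\alpha}$. Choose $\lambda$ small. □

Consider any plan with an off-diagonal atom that falls under case (i) of Theorem 5.3, or under case (ii) with $\alpha>1/3$. Theorems 5.3 and 6.1 show that $\|\xi^h-\bar\xi\|_p$ is exactly of order $h^{\alpha(1-\alpha)/(1+\alpha)}$. Up to a constant, the scheme is then as accurate as the best approximation of $\bar\xi$ by grid functions.

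The lower bound on the minimal values uses a plan depending on $h$, so it concerns the uniform estimates only. For $\alpha<1/3$, the best exponent valid uniformly over all plans lies between $2/3$ and $1-\alpha$, and we leave its value open.
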